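# Unsafe sets that relax at a rate proportional to the dimension under Langevin dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Langevin training on an $m$-strongly convex loss, Oberman attached a local relaxation rate $\lambda_A\ge m$ to each failure region $A$ and showed that it controls the convergence of $\mathbb P(Q_t\in A)$. The rates computed there are $m$ and $2m$. We ask how large the rate can be when $A$ has an energy gap. Fix a ball far in the tail of the equilibrium in dimension $d$. Over losses with condition number at most $1+\varepsilon\le2$ and regions inside the ball, the supremum $\Lambda$ of $\lambda_A/m$ satisfies
$$e^{-C/\varepsilon}d\;\le\;\Lambda\;\le\;2+Ce^{-1/(10\varepsilon)}d .$$
Thus a nearly quadratic loss can have a high-loss region whose indicator is exactly orthogonal to every nonconstant eigenfunction up to an eigenvalue of order $d$. Started in that region, the diffusion equilibrates in bounded time. Neither is possible for a quadratic loss, and the transition occurs at $\varepsilon\asymp1/\log d$. The example adds to a quadratic a small multiple of the squared distance to a random polyhedron. We deduce that the shortest attainable burn-in has order $\min\{1/\varepsilon,\log d\}/m$.

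## 1. Introduction

Suppose that noisy training on a loss $J$ is modelled by the diffusion
$$dQ_t=-\nabla J(Q_t)\,dt+\sqrt2\,dW_t ,\qquad Q_t\in\mathbb R^d .$$
The probability $\nu_t(A)=\mathbb P(Q_t\in A)$ of a failure region $A$ tends to its Gibbs mass $\pi(A)$, but it can be much larger on the way. Oberman [Obe26] bounded the discrepancy by
$$|\nu_t(A)-\pi(A)|\le\sqrt{\chi_0^2\,\pi(A)}\;e^{-\lambda_At}. \tag{1.1}$$
Here $\chi_0^2$ is the chi-squared divergence of the initial law from $\pi$. The *local relaxation rate* $\lambda_A$ is the smallest nonzero eigenvalue whose eigenspace is not orthogonal to $\mathbf 1_A$.

By (1.1), $\nu_t(A)\le2\pi(A)$ after a burn-in of $\frac1{2\lambda_A}\log(\chi_0^2/\pi(A))$. In the regime of interest this has order $d/\lambda_A$. The reach of the method therefore depends on how large $\lambda_A$ can be for a region of high loss.

**The quadratic picture.** For $J=|x|^2/2$, the centered ball, far-tail ball and shell-slice of [Obe26] have rates $2$, $1$ and $1$. No other shape of high loss does better than $2$, because $J-d/2$ is itself an eigenfunction and is positive on such a region. The coordinates are also eigenfunctions, so a displacement of order $\sqrt d$ in a fixed direction stays visible until time $\frac12\log d$. One might expect both facts to persist, up to constants, for well-conditioned losses.

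**Nearly quadratic losses.** Both fail at every fixed condition number above one. Our example is a smoothing of
$$J_0(x)=\tfrac12|x|^2+\tfrac\varepsilon2\operatorname{dist}(x,K)^2, \tag{1.2}$$
where $K$ is a polyhedron with exponentially many facets that carries almost all of the Gaussian mass. Above each facet, motion in the normal direction is slightly faster than under the quadratic loss. A distant start above facet $j$ can then catch up with an Ornstein–Uhlenbeck process started at a typical Gaussian point $a_j$. There are so many points $a_j$ that the mixture of these processes is exponentially close to equilibrium after a bounded time.

**What this paper proves.** Fix $p\ge6$, and let $\Omega$ be the ball of radius $3\sqrt d$ centered at distance $p\sqrt d$ from the minimizer. Consider losses with $I\preceq\nabla^2J\preceq(1+\varepsilon)I$, where $0<\varepsilon\le1$.

1. An **upper bound** (Section 4). Every $A\subseteq\Omega$ has $\lambda_A\le2+Ce^{-1/(10\varepsilon)}d$. If $d\ge2$ and $\varepsilon\log d\le1/10$, then $\lambda_A\le1+C\varepsilon$.
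2. A **construction** (Sections 5 and 6), which is the main result. Some loss and some $A\subseteq\Omega$ have $\lambda_A\ge e^{-C/\varepsilon}d$ and $\pi(A)\ge e^{-Cd}$. For fixed $\varepsilon$, the bound (1.1) then gives a burn-in independent of $d$.
3. **Two-sided burn-in estimates** (Section 7). The shortest possible burn-in has order $\min\{1/\varepsilon,\log d\}$. The longest one compatible with $\lambda_A\ge\lambda$ has order $\log(d/\lambda)$, for $1\le\lambda\le cd$.

### 1.1 Notation

We write $P_t$ for the Langevin semigroup and $\|\cdot\|_r$ for the norm of $L^r(\pi)$. The standard Gaussian measure is $\gamma$, and $P_t^\circ$ is the Ornstein–Uhlenbeck (OU) semigroup, in any dimension. For a signed measure $\mu$, $\|\mu\|_{\rm TV}$ is the total mass of $|\mu|$. Constants $c,C>0$, including those in $O(\cdot)$ and $\asymp$, depend only on $p$ and may change from line to line.

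## 2. Related work and positioning

**The local rate.** The definition of $\lambda_A$ and the bound (1.1) are due to [Obe26]. We know of no earlier example, for a well-conditioned loss, of regions with an energy gap of order $d$ and unbounded local rate.

**Suppressing slow modes.** An initial law orthogonal to the slowest mode produces the strong Mpemba effect of Klich, Raz, Hirschberg and Vucelja [KRHV19], observed in [KB20]. Recent work on Langevin dynamics includes [HT26, ACVR26]. These papers use thermal initial laws and concern the lowest few modes. Our initial law is a conditioned Gibbs measure. It cancels all modes up to an eigenvalue of order $d$, in a single convex well.

Measures that integrate all low eigenfunctions exactly are generalized designs, and heat flow is a standard way to limit them [Ste21]. Related transport estimates for eigenfunctions appear in [DF21]. Section 4 uses the heat-flow principle in the same way.

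**Logarithmic mixing times.** A burn-in of $O(\log d)$ follows from standard hypercontractive estimates [BGL14], and we do not claim it as new. Chafaï and Fathi [CF24] obtain matching lower bounds on mixing when the spectral gap equals the curvature, in which case there is an affine eigenfunction. Our example shows that, without such structure, a mean displacement of order $\sqrt d$ forces no logarithmic delay.

**Borrowed tools.** Approximating an output law by a random finite mixture is the soft covering method [Wyn75, HV93]. Random polyhedra with exponentially many facets appear in Nazarov's Gaussian perimeter example [Naz03]. Placing a moment-matched one-dimensional law along many directions recalls [DKS17]. Lemma 5.1 is a saddle-point inversion in the manner of [Dan54], and the weight correction in Theorem 6.2 comes from least-squares quadrature [Wil70].

**Scope and limitations.** The constants multiplying $1/\varepsilon$ in our two exponents differ. The loss and the region are designed together, and we make no claim about typical regions. Whether a convex region can have a rate of order $d$ remains open.

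## 3. Setup

**The loss.** By rescaling, we take the convexity constant to be $m=1$ and the noise variance to be $\sigma^2=2$. For $0<\varepsilon\le1$, let $\mathcal J(d,\varepsilon)$ consist of the $J\in C^\infty(\mathbb R^d)$ with
$$J(0)=0,\qquad\nabla J(0)=0,\qquad I\preceq\nabla^2J\preceq(1+\varepsilon)I .$$
The Gibbs measure is $\pi\propto e^{-J}$. The operator $-\Delta+\nabla J\cdot\nabla$ has discrete spectrum in $L^2(\pi)$ and smooth eigenfunctions.

**The failure regions.** Put
$$o=p\sqrt d\,e_1,\qquad\Omega=\{x:|x-o|<3\sqrt d\}.$$
A *region* is a measurable set $A$ with $0<\pi(A)<1$. On $\Omega$ we have $J\ge(p-3)^2d/2$. Regions inside $\Omega$ therefore satisfy the energy-gap hypothesis of [Obe26], and the gap can be made any multiple of $d$ by the choice of $p$.

**Standard inequalities.** We use the following consequences of $\nabla^2J\succeq I$ [BGL14, Chs. 4–5].

- The Poincaré inequality $\operatorname{Var}_\pi f\le\pi(|\nabla f|^2)$ holds. Integration by parts gives $\pi(|x|^2)\le d$.
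- Hypercontractivity: $\|P_tf\|_{r'}\le\|f\|_r$ whenever $1<r\le r'$ and $r'-1\le e^{2t}(r-1)$.
- Wang's Harnack inequality [Wan97]: $(P_tf(x))^2\le P_t(f^2)(y)\exp\big(|x-y|^2/(e^{2t}-1)\big)$.

In the last inequality, move the exponential to the left, integrate against $\pi(dy)$ and apply Jensen's inequality. This gives
$$|P_tf(x)|\le B_t\|f\|_2\quad(x\in\Omega),\qquad B_t:=\exp\frac{(p+4)^2d}{2(e^{2t}-1)} . \tag{3.1}$$
Hence, for a probability measure $\mu$ on $\Omega$, the density $d(\mu P_t)/d\pi$ has $L^2$ norm at most $B_t$. A second application gives $d(\mu P_{2t})/d\pi\le B_t^2$ on $\Omega$.

**The conditioned start.** Let $\phi_A=\mathbf 1_A-\pi(A)$ and $\chi_A(t)=\|P_t\phi_A\|_2/\pi(A)$. Then $\chi_A(t)^2$ is the chi-squared divergence at time $t$ of the process started from $\pi(\cdot\mid A)$. By the definition of $\lambda_A$,
$$\chi_A(t)\le e^{-\lambda_A(t-s)}\chi_A(s)\qquad(0\le s\le t). \tag{3.2}$$
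We have $\chi_A(0)\le\pi(A)^{-1/2}$, and $\chi_A(s)\le B_s$ if $A\subseteq\Omega$. For this start and any 1-Lipschitz $f$, the Cauchy–Schwarz and Poincaré inequalities give
$$|\mathbb Ef(Q_t)-\pi(f)|\le\chi_A(t). \tag{3.3}$$

**Gaussian facts.** Let $h_n$ be the orthonormal Hermite polynomials. In one dimension, $\delta_xP_t^\circ$ has density $\sum_ne^{-nt}h_n(x)h_n$ with respect to $\gamma$. Mehler's formula gives
$$\sum_{n\ge0}q^nh_n(x)^2=(1-q^2)^{-1/2}e^{qx^2/(1+q)}\qquad(0\le q<1). \tag{3.4}$$
Let $\Xi$ be a one-dimensional OU process, stationary or started at $0$. A union bound over unit time intervals gives
$$\mathbb P\Big(\sup_{t\le T}|\Xi_t|\ge x\Big)\le CTe^{-cx^2}\qquad(T\ge1). \tag{3.5}$$

## 4. Upper bounds: how large the local rate can be

We begin with two bounds that do not require $A\subseteq\Omega$.

**Proposition 4.1 (quadratic losses, and a bound by the mass).** *Suppose that $J$ has minimum $J(0)=0$ and that $I\preceq\nabla^2J\preceq LI$.*

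*(a) If $J$ is quadratic and $J>d/2$ on $A$, then $\lambda_A\le2L$.*

*(b) If $|x|\ge3\sqrt d$ on $A$, then $\lambda_A\le\frac54L\log(1/\pi(A))$.*

*Proof.* (a) In suitable coordinates $J=\frac12\sum_i\alpha_ix_i^2$. Then $J-d/2$ is a combination of the eigenfunctions $x_i^2-1/\alpha_i$, whose eigenvalues are $2\alpha_i\le2L$. Its integral over $A$ is positive, so one of them is not orthogonal to $\mathbf 1_A$.

(b) Start from $\pi(\cdot\mid A)$. The convex function $f=(|x|^2+h)^{1/2}$ satisfies $\Delta f-\nabla J\cdot\nabla f\ge-Lf$. Letting $h\downarrow0$ gives $\mathbb E|Q_t|\ge3\sqrt d\,e^{-Lt}$. At $t=2/(5L)$ this exceeds $2\sqrt d$, whereas $\pi(|x|)\le\sqrt d$. By (3.3) and (3.2), $1\le\chi_A(t)\le e^{-\lambda_At}\pi(A)^{-1/2}$. ∎

The dependence on $\varepsilon$ comes from the time needed to turn a displacement away from its initial direction.

**Lemma 4.2 (persistence of the mean).** *If $J\in\mathcal J(d,\varepsilon)$ and $A\subseteq\Omega$, then $\chi_A(t)\ge e^{-t}\sqrt d$ for $0\le t\le1/(10\varepsilon)$.*

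*Proof.* Drive $Q$ and $Q'$ by the same Brownian motion, with $Q_0\sim\pi(\cdot\mid A)$ and $Q_0'\sim\pi$. The vector $D_t=e^t(Q_t-Q_t')$ solves $\dot D_t=-M_tD_t$, where $I+M_t$ is an average of Hessians. Thus $0\preceq M_t\preceq\varepsilon I$. It follows that $|D_t|\le|D_0|$ and $|D_t-D_0|\le\varepsilon t|D_0|$. Therefore
$$\mathbb E\langle D_t,e_1\rangle\ge(p-4)\sqrt d-\tfrac1{10}(p+4)\sqrt d\ge\sqrt d .$$
Apply (3.3) to $f(x)=x_1$. ∎

**Theorem 4.3 (ceiling for the local rate).** *If $J\in\mathcal J(d,\varepsilon)$ and $A\subseteq\Omega$, then*
$$\lambda_A\le2+Ce^{-1/(10\varepsilon)}d .$$
*If moreover $d\ge2$ and $\varepsilon\log d\le1/10$, then $\lambda_A\le1+C\varepsilon$.*

*Proof.* Put $t=1/(10\varepsilon)\ge1/10$. Lemma 4.2 and (3.2) give
$$\lambda_A(t-s)\le t-\tfrac12\log d+\log B_s\qquad(0<s<t).$$
For the first claim take $s=t/2$. For the second take $s=\frac12\log d\le t/2$, for which $\log B_s\le C$. ∎

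## 5. One-dimensional matching: a far start that imitates a near one

The construction uses the parameters
$$\kappa=1+\varepsilon,\qquad G=p^2+2,\qquad\delta=\frac1{100G},$$
$$z_*=\sqrt{\frac d{p^2+1}},\qquad\ell=z_*(\kappa G)^{-1/\varepsilon},\qquad R=\varepsilon^3\ell^2 .$$
All approximation errors will be exponentially small in $R$. Since $x^{1/\varepsilon}\ge x/\varepsilon$ for $x\ge e$,
$$e^{-C/\varepsilon}d\le R\le\ell^2\le\varepsilon z_*^2/G^2\le d . \tag{5.1}$$
Let $S_t$ be the semigroup of
$$dZ_t=-v'(Z_t)\,dt+\sqrt2\,dW_t,\qquad v(y)=\tfrac12y^2+\tfrac\varepsilon2(y-\ell)_+^2 .$$

The level $\ell$ is chosen so that $Z$, started near $Gz_*$, reaches $\ell$ at about the same time as an OU process started at $z_*$. Below $\ell$ the two drifts agree. We need to match the laws of the arrival times to exponential accuracy. The stiffer process arrives with smaller variance, which leaves room to correct its law by a random head start.

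### 5.1 Two lemmas on Laplace transforms

**Lemma 5.1 (positive inversion).** *There are absolute constants $c_0,r_0>0$ with the following property. Let $r\ge r_0$, and let $\psi$ be holomorphic on $\{|\zeta|<2r\}$ and real on the real axis. Assume $\psi(0)=\psi'(0)=0$ and $|\psi''-1|\le1/10$. Then some random variable $U$ with $|U|\le r$ satisfies*
$$\big|\mathbb Ee^{sU}-e^{\psi(s)}\big|\le e^{-c_0r^2}e^{\psi(s)}\qquad(s\in\mathbb R,\ |s|\le c_0r).$$

*Proof.* In this proof $\pi$ is the usual number. The hypotheses give $\psi\ge0$ on the real axis, and
$$\operatorname{Re}\psi(a+i\xi)\le0.55a^2-0.45\xi^2 . \tag{5.2}$$
Put $b=r/10$. For $|a|\le2b$, let $\Gamma_a$ be the polygonal path through $-ir$, $a-ir$, $a+ir$ and $ir$. Define
$$f(x)=\frac1{2\pi i}\int_{\Gamma_a}e^{\psi(\zeta)-\zeta x}\,d\zeta\qquad(|x|\le b).$$
This is real and does not depend on $a$.

*Step 1 (positivity).* Choose the real $a$ with $\psi'(a)=x$. It satisfies $|a|\le b/0.9$. On the vertical side, the exponent equals $\psi(a)-ax-\xi^2/2+E(\xi)$ with $|E(\xi)|\le\xi^2/20$. Also
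$$\int_{-r}^re^{-\xi^2/2}|e^{E(\xi)}-1|\,d\xi\le\int_{\mathbb R}\big(e^{-0.45\xi^2}-e^{-\xi^2/2}\big)d\xi<0.14 .$$
For large $r$, the vertical side therefore contributes at least $\frac14e^{\psi(a)-ax}\ge\frac14e^{-2b^2}$. By (5.2), the horizontal sides contribute $O(be^{-40b^2})$. So $f>0$.

*Step 2 (the transform).* Let $|s|\le b/10$. Use $\Gamma_b$ for $x\ge0$ and $\Gamma_{-b}$ for $x\le0$, and integrate in $x$ first:
$$\int_{-b}^be^{sx}f(x)\,dx=\frac1{2\pi i}\int_{\Gamma_b}e^{\psi(\zeta)}\frac{1-e^{(s-\zeta)b}}{\zeta-s}\,d\zeta-\frac1{2\pi i}\int_{\Gamma_{-b}}e^{\psi(\zeta)}\frac{1-e^{(\zeta-s)b}}{\zeta-s}\,d\zeta .$$
The two terms with numerator $1$ form an integral around a rectangle, which equals $e^{\psi(s)}$. On both paths $|\zeta-s|\ge0.9b$, and by (5.2) the remaining numerators have modulus at most $e^{-0.35b^2}$. Thus the integral is $e^{\psi(s)}+O(e^{-b^2/3})$. The case $s=0$ controls the mass of $f$. Take $U$ with density proportional to $f$ on $[-b,b]$. ∎

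**Lemma 5.2 (passage-time cumulants).** *Let $\ell$ exceed an absolute constant. Let $\tau$ be the hitting time of $\ell/2$ by $Z$, started at $y\ge\ell$. Then $\mathbb Ee^{s\tau}=\exp\sum_{n\ge1}k_ns^n$ for complex $|s|<\ell^2/16$, where*
$$k_1=\int_{\ell/2}^y\frac{dx}{v'(x)}+O(\ell^{-2}),\qquad k_2=\int_{\ell/2}^y\frac{dx}{v'(x)^3}+O(\ell^{-4}),$$
*and $0\le k_n\le(16/\ell^2)^{n-1}$ for $n\ge2$. The same holds for the OU process, with $v'(x)=x$.*

*Proof.* For $x\ge\ell/2$ put
$$\mathcal Gh(x)=\int_0^\infty e^{v(x)-v(x+u)}h(x+u)\,du,$$
so that $(\mathcal Gh)'=v'\mathcal Gh-h$. Define $g_1=\mathcal G1$ and $g_n=\mathcal G\big(\sum_{i=1}^{n-1}g_ig_{n-i}\big)$. With $\beta=v'(x)\ge x$, we have
$$\beta u\le v(x+u)-v(x)\le\beta u+u^2,\qquad\beta\le v'(x+u)\le\beta+2u .$$
The left inequalities and the recursion for the Catalan numbers give
$$0\le g_n(x)\le\mathrm{Cat}_{n-1}\,\beta^{1-2n}\le4^{n-1}\beta^{1-2n}.$$
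The right inequalities give $g_1(x)\ge\beta^{-1}-2\beta^{-3}$, and then
$$g_2(x)\ge\beta^{-2}\int_0^\infty e^{-\beta u}\Big(1-u^2-\frac{4u}\beta-\frac4{\beta^2}\Big)du=\beta^{-3}-10\beta^{-5}.$$
Hence the numbers $k_n=\int_{\ell/2}^yg_n$ obey the stated estimates.

For $|s|<\ell^2/16$, the series $g=\sum_ns^ng_n$ converges and solves $g'=v'g-g^2-s$. So $\Phi(y)=\exp\int_{\ell/2}^yg$ solves $\Phi''-v'\Phi'+s\Phi=0$. For small $s<0$ we have $g\le0$, and $e^{s(t\wedge\tau)}\Phi(Z_{t\wedge\tau})$ is a bounded martingale. Thus $\mathbb Ee^{s\tau}=\Phi(y)$ for these $s$.

By Landau's theorem, the Laplace transform of a positive measure is singular at its abscissa of convergence [Wid41, Ch. II]. The identity therefore extends to the whole disc. ∎

### 5.2 The matching estimate

**Proposition 5.3 (imitating a near start).** *Assume $R\ge C$ and $|z-z_*|\le\delta\ell$. There is a probability measure $w_z$ on $\mathcal I=[(G-1)z_*,(G+1)z_*]$ such that*
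$$\|w_zS_T-\delta_zP_T^\circ\|_{\rm TV}\le CTe^{-cR}\qquad\text{for every }T\ge C/\varepsilon .$$

*Proof.* Define $y_0$ by $v'(y_0)=e^{\kappa\delta}\kappa Gz_*$. Then
$$y_0=e^{\kappa\delta}Gz_*+\varepsilon\ell/\kappa\in[Gz_*,(G+0.05)z_*].$$
Start $Z$ at $y_0$ and an OU process at $z$. Let $\tau_0$ and $\tau$ be their respective hitting times of $\ell/2$.

*Step 1 (means and variances).* By the choice of $\ell$, we have $v'(y_0)/\ell=(e^\delta z_*/\ell)^\kappa$. Lemma 5.2 and (5.1) give
$$\bar\theta:=\mathbb E\tau_0-\mathbb E\tau=\delta-\log(z/z_*)+O(\ell^{-2})\in[\delta/2,3\delta/2],$$
$$\varsigma^2:=\operatorname{Var}\tau-\operatorname{Var}\tau_0=\frac\varepsilon{\kappa\ell^2}-\frac1{z^2}+\frac1{\kappa v'(y_0)^2}+O(\ell^{-4})\in\Big[\frac\varepsilon{4\ell^2},\frac{2\varepsilon}{\ell^2}\Big].$$

*Step 2 (a random head start).* Let $\Psi(s)=\log\mathbb Ee^{s\tau}-\log\mathbb Ee^{s\tau_0}$. By Lemma 5.2,
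$$|\Psi''(s)-\varsigma^2|\le C|s|\ell^{-4}\qquad(|s|\le\ell^2/32).$$
So $\psi(\zeta)=\Psi(\zeta/\varsigma)+\bar\theta\zeta/\varsigma$ satisfies the hypotheses of Lemma 5.1 with $r=c\sqrt R$. Decrease $c$ so that $\varsigma r\le\delta/2$.

Take $U$ from that lemma, independent of $Z$, and put
$$\theta=\bar\theta-\varsigma U\in[0,2\delta],\qquad\tau'=\tau_0-\theta .$$
Since $r/\varsigma\ge cR$,
$$\mathbb Ee^{s\tau'}=\big(1+O(e^{-cR})\big)\mathbb Ee^{s\tau}\qquad(0\le s\le cR). \tag{5.3}$$

On $\mathcal I$ the drift has size at most $4Gz_*$, so in time $2\delta$ it moves $Z$ by at most $0.08z_*$. The reflection principle gives $\mathbb P(Z_\theta\notin\mathcal I)\le Ce^{-c\ell^2}$. Let $w_z$ be the law of $Z_\theta$ conditioned on $\mathcal I$. It now suffices to compare the law of $Z_{\theta+T}$ with $\delta_zP_T^\circ$.

*Step 3 (truncation).* Put $T_0=\mathbb E\tau+1\le C/\varepsilon$ and $s_*=\ell^2/128$. Let $0\le s\le s_*$. By Lemma 5.2, the log-Laplace transforms of $\tau-\mathbb E\tau$ and $\tau_0-\mathbb E\tau_0$ at $s$ are at most $32s^2/\ell^2\le s/4$. Since $\tau'-T_0\le\tau_0-\mathbb E\tau_0-\frac12$, we obtain
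$$\mathbb Ee^{s(\tau-T_0)}\le e^{-s/4},\qquad\mathbb Ee^{s(\tau'-T_0)}\le e^{-s/4}. \tag{5.4}$$
For integers $n\ge0$ define
$$\Delta_n=\mathbb E[e^{n(\tau'-T_0)};\tau'\le T_0]-\mathbb E[e^{n(\tau-T_0)};\tau\le T_0].$$
For $n\le s_*$, each omitted tail is at most $e^{-s_*/4}$, by (5.4) at $s=s_*$. So (5.3) and (5.4) give $|\Delta_n|\le Ce^{-cR}$ for $n\le cR$. Also $|\Delta_n|\le1$ for all $n$. After decreasing $c$,
$$\Delta_n^2\le C\,2^ne^{-cR}\qquad\text{for all }n\ge0. \tag{5.5}$$

*Step 4 (from arrival times to positions).* Let $T\ge T_0+1$, and consider the measures
$$\rho=\mathbb E[\delta_{\ell/2}P^\circ_{T-\tau};\tau\le T_0],\qquad\rho'=\mathbb E[\delta_{\ell/2}P^\circ_{T-\tau'};\tau'\le T_0].$$
By the strong Markov property and (5.4), $\rho$ is within $e^{-c\ell^2}$ of $\delta_zP_T^\circ$.

After time $\tau_0$, the process $Z$ is an OU process until it returns to $\ell$. The remaining time is $\theta+T-\tau_0=T-\tau'\le T+1$. By (3.5), a return within that time has probability at most $CTe^{-c\ell^2}$. Hence $\rho'$ is within $CTe^{-c\ell^2}$ of the law of $Z_{\theta+T}$.

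Finally, put $q=2e^{-2(T-T_0)}<1/2$. Bound total variation by the $L^2(\gamma)$ distance of the densities, and use (5.5) and (3.4):
$$\|\rho-\rho'\|_{\rm TV}^2\le\sum_{n\ge0}e^{-2n(T-T_0)}h_n(\ell/2)^2\Delta_n^2\le Ce^{-cR+q\ell^2}.$$
If $T\ge C/\varepsilon$ with $C$ large, then $q\le c\varepsilon^3/2$, and the right side is at most $Ce^{-cR/2}$. ∎

## 6. The construction: a local rate of order $d$

### 6.1 Equilibration in bounded time

We construct many initial laws on $\Omega$ whose average equilibrates quickly. The estimate is stated for two independent runs from the same randomly chosen law. This stronger form will let us remove the remaining error exactly.

**Proposition 6.1 (two-run equilibration).** *There is $c_*>0$, depending only on $p$, such that for every sufficiently large constant $C_1$ there is $C_2$ with the following property. Let $T=C_1/\varepsilon$, and assume $R\ge C_2/\varepsilon$. Then there are $J\in\mathcal J(d,\varepsilon)$, a time $T'\in[T-1,T]$, and probability measures $\mu_1,\dots,\mu_N$ on $\Omega$ with $d\mu_j/d\pi\le e^{Cd}$, such that*
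$$\Big\|\frac1N\sum_{j=1}^N(\mu_jP_{T'})^{\otimes2}-\int(\delta_xP_T)^{\otimes2}\,\pi(dx)\Big\|_{\rm TV}\le e^{-c_*R}. \tag{6.1}$$

*Proof.* In this proof $c$ and $C$ do not depend on $C_1$ or $C_2$. By (5.1),
$$de^{-2T}/R\le e^{(C-2C_1)/\varepsilon}, \tag{6.2}$$
which is as small as we wish once $C_1$ is large.

*Step 1 (random directions).* Let $N=\lceil e^{c_1R}\rceil$, where $c_1>0$ is small in terms of $p$. Draw $a_1,\dots,a_N$ independently from $\gamma$, and put
$$u_j=\frac{o+a_j}{|o+a_j|},\qquad z_j=\langle a_j,u_j\rangle .$$
Fix a small constant $\beta>0$. By Bernstein's inequality, outside an event of probability $CN^2e^{-c\beta^2\ell^2}$, we have for all $i,j$
$$|\langle a_i,a_j\rangle-d\,\mathbf 1_{i=j}|\le\beta\ell\sqrt d,\qquad|\langle a_j,o\rangle|\le\beta\ell\sqrt d .$$
Note that $\sqrt{(p^2+1)d}=(G-1)z_*$ and $p^2/(p^2+1)<1-1/G$. For $\beta$ small enough, the preceding bounds therefore imply, for $i\ne j$,
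$$\begin{gathered}|a_j|\le1.1\sqrt d,\qquad|z_j-z_*|\le\delta\ell,\qquad\big||o+a_j|-(G-1)z_*\big|\le\delta\ell,\\ |\langle a_j,u_i\rangle|\le\delta\ell,\qquad0\le\langle u_i,u_j\rangle\le1-1/G .\end{gathered} \tag{6.3}$$
With $c_1$ small and $R$ large, (6.3) holds with probability at least $3/4$.

*Step 2 (soft covering).* Let $k_a=d(\delta_aP_T^\circ)/d\gamma$ and $M_\gamma=\int(\delta_aP_T^\circ)^{\otimes2}\gamma(da)$. Put $q=e^{-2T}$. Independence in $L^2(\gamma\otimes\gamma)$ and (3.4) give
$$\mathbb E\Big\|\frac1N\sum_j(\delta_{a_j}P_T^\circ)^{\otimes2}-M_\gamma\Big\|_{\rm TV}^2\le\frac{\mathbb E\|k_{a_1}\|^4_{L^2(\gamma)}}N=\frac{\mathbb Ee^{2q|a_1|^2/(1+q)}}{N(1-q^2)^d}\le\frac{e^{Cqd}}N .$$
By (6.2), the right side is at most $e^{-c_1R/2}$. Using Markov's inequality, fix points that satisfy both (6.3) and
$$\Big\|\frac1N\sum_j(\delta_{a_j}P_T^\circ)^{\otimes2}-M_\gamma\Big\|_{\rm TV}\le2e^{-c_1R/4}. \tag{6.4}$$

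*Step 3 (the loss).* Define $J_0$ by (1.2), with
$$K=\{x:\langle x,u_j\rangle\le\ell\text{ for all }j\}.$$
The function $\frac12\operatorname{dist}(x,K)^2$ is convex and has the 1-Lipschitz gradient $x-\Pi_Kx$, where $\Pi_K$ is the nearest-point projection. Hence $I\preceq\nabla^2J_0\preceq(1+\varepsilon)I$ almost everywhere. In Steps 3 and 4, $P_t$ and $\pi$ refer to $J_0$.

On $K$, the drift is the OU drift and $d\pi/d\gamma\ge1$. By (3.5), a stationary OU process leaves $K$ before time $T$ with probability at most $CNTe^{-c\ell^2}$. Coupling the starting points and then both runs gives
$$\Big\|\int(\delta_xP_T)^{\otimes2}\pi(dx)-M_\gamma\Big\|_{\rm TV}\le CNTe^{-c\ell^2}. \tag{6.5}$$

*Step 4 (one start for each facet).* Let $\mu_j^0$ be the law of $a_j+(Z_0-z_j)u_j$, where $Z_0\sim w_{z_j}$ is given by Proposition 5.3. By (6.3), this point is within $z_*+2\delta\ell\le0.2\sqrt d$ of $o+2a_j$. It is therefore within $2.4\sqrt d$ of $o$.

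Run $Z$ from $Z_0$, and let $\Xi$ be an independent OU process in $u_j^\perp$ started at $0$. Put
$$X_t=Z_tu_j+e^{-t}(a_j-z_ju_j)+\Xi_t,\qquad\hat X_t=X_t-(Z_t-\ell)_+u_j .$$
Then $\hat X_t$ is the projection of $X_t$ onto the half-space $\{\langle x,u_j\rangle\le\ell\}$, which contains $K$. For $i\ne j$, (6.3) gives
$$\langle\hat X_t,u_i\rangle\le(1-1/G)\ell+\delta\ell+\langle\Xi_t,u_i\rangle .$$
By (3.5), outside an event of probability $CNTe^{-c\ell^2}$, we have $\hat X_t\in K$ for all $t\le T$. In that case $\hat X_t=\Pi_KX_t$, and so
$$\nabla J_0(X_t)=X_t+\varepsilon(Z_t-\ell)_+u_j .$$
This is minus the drift of $X$. By pathwise uniqueness, $X$ then coincides on $[0,T]$ with the Langevin process for $J_0$ driven by the same noise.

The component of $X$ in $u_j^\perp$ is an OU process independent of $Z$. Proposition 5.3 therefore yields
$$\|\mu_j^0P_T-\delta_{a_j}P_T^\circ\|_{\rm TV}\le CTe^{-cR}+CNTe^{-c\ell^2}.$$
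For $c_1$ small, this estimate, (6.4) and (6.5) give
$$\Big\|\frac1N\sum_j(\mu_j^0P_T)^{\otimes2}-\int(\delta_xP_T)^{\otimes2}\pi(dx)\Big\|_{\rm TV}\le CTe^{-cR}. \tag{6.6}$$

*Step 5 (smoothing the loss).* Convolve $J_0$ with an even smooth probability density supported in the ball of radius $h<\ell$, and subtract the value at $0$. The result $J$ lies in $\mathcal J(d,\varepsilon)$, because $J_0=|x|^2/2$ on the ball of radius $\ell$.

As $h\to0$, both $J-J_0$ and $\nabla J-\nabla J_0$ tend to zero uniformly. So the Gibbs measures converge in total variation. By Girsanov's theorem, so do the transition laws at time $T$, uniformly in the starting point. Fix $h$ small enough that (6.6) holds for $J$ with $C$ doubled. From now on $P_t$ and $\pi$ refer to $J$.

*Step 6 (smoothing the starts).* Put $t_0=1/(100(p+3))$ and $T'=T-t_0$. On $\Omega$ we have $|\nabla J|\le2(p+3)\sqrt d$. A path from $\mu_j^0$ can therefore leave $\Omega$ before time $t_0$ only if $\sqrt2\sup_{t\le t_0}|W_t|\ge\sqrt d/2$. This has probability at most $Ce^{-cd}$.

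Let $\mu_j$ be $\mu_j^0P_{t_0}$ conditioned on $\Omega$. By (3.1), $d\mu_j/d\pi\le2B_{t_0/2}^2\le e^{Cd}$. Also $\mu_jP_{T'}$ is within $Ce^{-cd}$ of $\mu_j^0P_T$.

The left side of (6.1) is thus at most $CTe^{-2c_*R}$, where $c_*$ depends only on $p$. This is at most $e^{-c_*R}$ when $C_2$ is large. ∎

### 6.2 Exact orthogonality

The rate $\lambda_A$ detects any nonzero overlap with a slow mode, however small. We now cancel all such overlaps by reweighting the $\mu_j$.

**Theorem 6.2 (a local rate proportional to the dimension).** *There is $C_*$, depending only on $p$, such that for all $d\ge1$ and $0<\varepsilon\le1$ there are $J\in\mathcal J(d,\varepsilon)$ and a region $A\subseteq\Omega$ with*
$$\lambda_A\ge e^{-C_*/\varepsilon}d,\qquad\pi(A)\ge e^{-C_*d}.$$

*Proof.* Put $\eta=e^{-c_*R}$. By (6.2), we can fix $C_1$ so that Proposition 6.1 applies and $B_{T-1}\le\eta^{-1/40}$. Fix $C_2$ large accordingly.

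If $R<C_2/\varepsilon$, then $d\le e^{C/\varepsilon}$ by (5.1). In that case $J=|x|^2/2$ and $A=\Omega$ suffice, since $\lambda_A\ge1$. Otherwise, take the objects of Proposition 6.1 and put
$$\lambda=\frac{c_*R}{40(T+1)}\ge e^{-C/\varepsilon}d,\qquad D=B_{T-1}e^{\lambda(T+1)}\le\eta^{-1/20}.$$
Let $E$ be the finite-dimensional span of the eigenfunctions with eigenvalue at most $\lambda$. Let $H\subset E$ be its mean-zero subspace.

*Step 1 (the starts sample $E$ almost isometrically).* For $f\in E$ define
$$\tilde f=P_T^{-1}f\in E,\qquad F_j(f)=(\mu_jP_{T'})(\tilde f).$$
Since $\tilde f=P_1P_{T+1}^{-1}f$, hypercontractivity gives $\|\tilde f\|_4\le e^{\lambda(T+1)}\|f\|_2$. By (3.1),
$$|F_j(f)|\le D\|f\|_2,\qquad(\mu_jP_{T'})(\tilde f^2)\le D^2\|f\|_2^2 .$$

Let $f,g\in E$ be unit vectors. The function $\tilde f\otimes\tilde g$ has second moment at most $D^4$ under the first measure in (6.1). The same holds under the second measure by Cauchy–Schwarz, since both of its marginals are $\pi$. The mean of $\tilde f\otimes\tilde g$ under the second measure is $\langle f,g\rangle_\pi$. Applying Cauchy–Schwarz to the variation of the difference of the two measures gives
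$$\Big|\frac1N\sum_jF_j(f)F_j(g)-\langle f,g\rangle_\pi\Big|\le\sqrt{2\eta}\,D^2\le2\eta^{2/5}. \tag{6.7}$$

*Step 2 (correcting the weights).* Define an operator $\Sigma$ on $H$ and a vector $b\in H$ by
$$\langle\Sigma f,g\rangle_\pi=\frac1N\sum_jF_j(f)F_j(g),\qquad\langle b,g\rangle_\pi=\frac1N\sum_jF_j(g).$$
Since $F_j(1)=1$ and $\eta$ is small, (6.7) gives $\Sigma\succeq\frac12I$ and $\|b\|_2\le2\eta^{2/5}$. So $f_0=\Sigma^{-1}b$ satisfies $|F_j(f_0)|\le4D\eta^{2/5}\le\frac12$ for every $j$. The measure
$$\mu=\frac1N\sum_j\big(1-F_j(f_0)\big)\mu_j$$
is therefore positive and carried by $\Omega$. It has mass at least $\frac12$ and density at most $e^{Cd}$. For $g\in H$,
$$\mu(P_{T'}P_T^{-1}g)=\langle b-\Sigma f_0,g\rangle_\pi=0 .$$
As $P_{T'}P_T^{-1}$ maps $H$ onto itself, $\mu$ annihilates $H$.

*Step 3 (from a density to a set).* We use Lyapunov's convexity theorem in the following form [Lin66]. On a nonatomic finite measure space, given a measurable $0\le\omega\le1$ and finitely many integrable functions $f_i$, there is a measurable set $A$ with $\int_Af_i=\int\omega f_i$ for all $i$.

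Apply this on $(\Omega,\pi)$ to $\omega=e^{-Cd}\,d\mu/d\pi$ and a basis of $E$. The resulting set has $\pi(A)\ge\frac12e^{-Cd}$, and $\mathbf 1_A$ is orthogonal to $H$. Hence $\lambda_A>\lambda$. ∎

For fixed $\varepsilon$, this region attains both Theorem 4.3 and Proposition 4.1(b) up to constant factors. By (3.2),
$$\chi_A(t)\le\exp\big(-d\,(e^{-C_*/\varepsilon}t-C_*/2)\big).$$
Thus a law supported in the half-space $\{x_1\ge(p-3)\sqrt d\}$ comes exponentially close to equilibrium in a time independent of $d$.

**Remark 6.3 (finite unions of balls).** If the lower bound on $\pi(A)$ is dropped, $A$ can be taken to be a finite union of disjoint balls in $\Omega$.

To see this, let $\Phi:\Omega\to\mathbb R^{\dim H}$ list a basis of $H$. No nonzero $f\in H$ is nonnegative on $\Omega$. Indeed, $\mu(f)=0$ would then force $\mu_j(f)=0$ for all $j$, contradicting $\Sigma\succeq\frac12I$. So $0$ is interior to the convex hull of $\Phi(\Omega)$.

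Consequently there are distinct $x_1,\dots,x_k\in\Omega$ such that the linear map $q\mapsto\sum_iq_i\pi(x_i)\Phi(x_i)$ is onto and vanishes at a vector $q^0$ with positive entries. Here $\pi(x)$ denotes the Gibbs density. Let $A_{h,q}$ be the union of the balls with centers $x_i$ and volumes $hq_i$. As $h\to0$, the continuous maps $q\mapsto h^{-1}\int_{A_{h,q}}\Phi\,d\pi$ converge uniformly near $q^0$ to that linear map. Brouwer's theorem, applied on a complement of its kernel, gives an exact zero for small $h$.

## 7. Sharpness: the burn-in time

We finish by measuring how much time a large local rate saves. Let $t_{\rm burn}(A)$ be the infimum of the times $t_1\ge0$ such that
$$\nu_t(A)\le2\pi(A)\qquad\text{for all }t\ge t_1\text{ and all starts with }\chi_0^2\le e^d .$$

**Theorem 7.1 (two-sided burn-in bound).** *If $J\in\mathcal J(d,\varepsilon)$ and $A\subseteq\Omega$, then*
$$\min\Big\{\frac1{10\varepsilon},\frac12\log d\Big\}\le t_{\rm burn}(A)\le\log\Big(2+\frac d{\lambda_A}\Big)+C .$$

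*Proof.* For the lower bound, let $t\ge0$ be smaller than the minimum. By Lemma 4.2, $\chi:=\chi_A(t)>1$. The function $g=P_t\phi_A/\pi(A)$ has mean zero and is at least $-1$. So $1+g/\chi$ is the density of a start with $\chi_0^2=1$. For this start, $\nu_t(A)/\pi(A)=1+\chi>2$.

For the upper bound, let $u=d\nu_0/d\pi$, so that $\|u\|_1=1$ and $\|u\|_2\le e^d$. Define $s$ by $e^{2s}=2+d/\lambda_A$, and put $q=e^{-2s}$. Hypercontractivity and Hölder's inequality give
$$\|P_su\|_2\le\|u\|_{1+q}\le\|u\|_2^{2q}\le e^{2\lambda_A}.$$
Also $B_s\le e^{C\lambda_A}$. For $t\ge2s$, (3.2) now yields
$$\Big|\frac{\nu_t(A)}{\pi(A)}-1\Big|\le\|P_su\|_2\,\chi_A(t-s)\le e^{-\lambda_A(t-2s-C)},$$
which is at most $1$ for $t\ge2s+C$. ∎

**Corollary 7.2 (both bounds have the right order).** *Let $d\ge2$.*

*(a) The infimum of $t_{\rm burn}(A)$ over $J\in\mathcal J(d,\varepsilon)$ and $A\subseteq\Omega$ is $\asymp\min\{1/\varepsilon,\log d\}$.*

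*(b) For $1\le\lambda\le cd$, the supremum of $t_{\rm burn}(A)$ over $J\in\mathcal J(d,1)$ and $A\subseteq\Omega$ with $\lambda_A\ge\lambda$ is $\asymp\log(d/\lambda)$.*

*Proof.* (a) The lower bound is in Theorem 7.1. For the upper bound, apply that theorem to the region of Theorem 6.2, which has $\lambda_A\ge\max\{1,e^{-C_*/\varepsilon}d\}$.

(b) The upper bound is in Theorem 7.1. For the lower bound, apply Theorem 6.2 with $\varepsilon=C_*/\log(d/\lambda)$, which is at most $1$ when $c\le e^{-C_*}$. The resulting region has $\lambda_A\ge\lambda$. By Theorem 7.1, its burn-in is at least a constant times $\log(d/\lambda)$. ∎

## 8. Summary

For a quadratic loss, the local rate of a high-loss region is at most twice the largest curvature (Proposition 4.1). For general losses of condition number $1+\varepsilon$, regions in a far-tail ball gain essentially nothing over the global rate while $\varepsilon\log d\le1/10$ (Theorem 4.3). Once $\varepsilon\log d\to\infty$, the largest rate is $d^{1-o(1)}$, and for fixed $\varepsilon$ it has order exactly $d$ (Theorems 4.3 and 6.2).

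The local-rate bound (1.1) can therefore certify a burn-in independent of the dimension, even when the energy gap is an arbitrarily large multiple of $d$. For regions in the ball, no argument can reduce the burn-in below order $\min\{1/\varepsilon,\log d\}$, and that order is attained (Corollary 7.2).

## References

[ACVR26] S. Aharony Shapira, G. Chen, M. Vucelja and O. Raz, *Extending the Mpemba effect to the underdamped realm*, arXiv:2607.11797, 2026.

[BGL14] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[CF24] D. Chafaï and M. Fathi, *On cutoff via rigidity for high dimensional curved diffusions*, arXiv:2412.15969, 2024.

[Dan54] H. E. Daniels, *Saddlepoint approximations in statistics*, Ann. Math. Statist. 25 (1954).

[DF21] N. De Ponti and S. Farinelli, *Indeterminacy estimates, eigenfunctions and lower bounds on Wasserstein distances*, arXiv:2104.12097, 2021.

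[DKS17] I. Diakonikolas, D. M. Kane and A. Stewart, *Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures*, FOCS 2017.

[HT26] H. Hayakawa and S. Takada, *Mpemba effect in a two-dimensional bistable potential*, arXiv:2603.24148, 2026.

[HV93] T. S. Han and S. Verdú, *Approximation theory of output statistics*, IEEE Trans. Inform. Theory 39 (1993).

[KB20] A. Kumar and J. Bechhoefer, *Exponentially faster cooling in a colloidal system*, Nature 584 (2020).

[KRHV19] I. Klich, O. Raz, O. Hirschberg and M. Vucelja, *Mpemba index and anomalous relaxation*, Phys. Rev. X 9 (2019).

[Lin66] J. Lindenstrauss, *A short proof of Liapounoff's convexity theorem*, J. Math. Mech. 15 (1966).

[Naz03] F. Nazarov, *On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure*, Lecture Notes in Math. 1807, Springer, 2003.

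[Obe26] A. M. Oberman, *Avoiding unsafe sets when training with Langevin Dynamics*, arXiv:2607.07538, 2026.

[Ste21] S. Steinerberger, *Spectral limitations of quadrature rules and generalized spherical designs*, Int. Math. Res. Not. (2021).

[Wan97] F.-Y. Wang, *Logarithmic Sobolev inequalities on noncompact Riemannian manifolds*, Probab. Theory Related Fields 109 (1997).

[Wid41] D. V. Widder, *The Laplace Transform*, Princeton University Press, 1941.

[Wil70] M. W. Wilson, *Discrete least squares and quadrature formulas*, Math. Comp. 24 (1970).

[Wyn75] A. D. Wyner, *The common information of two dependent random variables*, IEEE Trans. Inform. Theory 21 (1975).
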